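\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eloc}{\epsilon_{\rm loc}}
\newcommand{\eglob}{\epsilon_{\rm glob}}
\newcommand{\ess}{\epsilon_{\rm ss}}
\newcommand{\eit}{\epsilon_{\rm it}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Subgraph-to-Subgraph Matchability:\\ Sharp Thresholds and the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subgraph-subgraph matching estimates the common core of two graphs, of orders $m\le n$, by pairing $K$ vertices from each with as few adjacency disagreements as possible. For correlated Bernoulli graphs with edge probabilities in $[q,1-q]$ and core correlations at least $(1-2q)^2+\epsilon$, Meng, Lou, Lin, Lyzinski and Fishkind proved that this problem and its relaxation recover the core if $\epsilon^2K=\omega(\log n)$, and they asked for conditions that are necessary and sufficient up to order. We show that $\epsilon^2K\ge Cq\log n$ suffices, and that this order is optimal among all estimators when $K<m$ and $\log m\asymp\log n$. Then, for $K<m$ and $q(1-2q)^4K=\omega(\log n)$, we find two worst-case thresholds with their exact constants. One is shared by subgraph-subgraph matching and its relaxation. The other is the information-theoretic threshold, which a new estimator attains, and which is strictly smaller whenever $m\ge 2K$.

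\medskip
\noindent{\bf MSC2020 subject classifications:} 05C60, 05C80, 62C20, 90C35
\end{abstract}

\section{Background and overview}

Graph matching looks for a vertex correspondence under which two graphs resemble each other, and matchability theory asks when a latent correspondence can be found in this way. For correlated Erd\H os-R\'enyi graphs on a common vertex set there are sharp answers; see \cite{wxy}. Inhomogeneous edge probabilities are treated in, for example, \cite{relax,ls,rs,vassaux}.

Often only some of the vertices have counterparts. Sussman et al.~\cite{filters} locate a noisy copy of one whole graph inside another, and Shiu, Cheng and Wang \cite{scw} give a sharp threshold for locating an exact copy of a random induced subgraph of an Erd\H os-R\'enyi graph. Huang, Song and Yang \cite{hsy} allow unmatched vertices in both graphs. They determine, up to constant factors, the core size needed for recovery when there is a single edge probability and a single correlation.

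Our starting point is the theorem of Meng, Lou, Lin, Lyzinski and Fishkind \cite[Theorem 1]{meng}, in which every pair of vertices has its own unknown parameters. Let the graphs have orders $m\le n$ and a core of $K$ vertices, let all edge probabilities lie in $[q,1-q]$, and let all core correlations be at least $(1-2q)^2+\epsilon$. They prove that, if
\begin{equation}\label{old}
\epsilon^2K=\omega(\log n),
\end{equation}
then the true matching of the core is almost always the unique solution of the subgraph-subgraph matching problem, and of the relaxation on which their ssSGM algorithm is based. They leave open the problem of finding necessary and sufficient conditions up to order.

{\bf We make three contributions}, all for this class of models. {\bf First}, Theorem~\ref{thm:order} weakens (\ref{old}) to $\epsilon^2K\ge Cq\log n$ and gives a converse for arbitrary estimators. {\bf Second}, Theorem~\ref{thm:ss} finds the exact threshold for subgraph-subgraph matching and shows that relaxation does not move it. {\bf Third}, Theorem~\ref{thm:it} finds the exact threshold for the best possible estimator. For example, when $m=n=2K$ and $q$ is fixed, the critical value of
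\[
\frac{\epsilon^2K}{\bigl(1-(1-2q)^4\bigr)\log n}
\]
is $6+4\sqrt2$ for subgraph-subgraph matching, and it is $8$ for the best estimator.

Several ideas come from earlier work. Controlling the relaxation through a bilinear form is the method of \cite{relax,meng}. That shared heterogeneity acts like correlation is the theme of \cite{total}. We use this fact to embed the hidden community problem, whose sharp threshold is due to Hajek, Wu and Xu \cite{hwx}. The formula in Theorem~\ref{thm:it} is their threshold (they take $K/m$ bounded away from one); what is new is that it can be reached with the alignment and all edge probabilities unknown. The variational problem in Theorem~\ref{thm:ss} is of the kind that arises in nonhierarchical random energy models \cite{bk}, and three analogous constraints govern the largest common induced subgraph of two independent random graphs \cite{swz}. We also use monotone couplings, as for semirandom graphs \cite{fk}, and Frieze's combination of a weak second moment bound with concentration \cite{frieze}.

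Section~\ref{sec:problem} defines the estimators. Section~\ref{sec:cons} states the theorems and derives them from four lemmas, which are proved in the appendices. Section~\ref{sec:disc} lists what remains open.

\section{Subgraph-subgraph matching and rigid matching}\label{sec:problem}

Let $G$ and $H$ be simple graphs on $[m]=\{1,\dots,m\}$ and $[n]$, where $2\le K\le m\le n$. Their adjacency matrices $A$ and $B$ have $1$ for an edge, $-1$ for a nonedge, and $0$ on the diagonal, as in \cite[Theorem 1]{meng}. The letters $e$ and $f$, as indices, denote unordered pairs of distinct vertices.

A {\it link} is an element of $[m]\times[n]$, and a {\it matching} is a set of $K$ links with distinct first coordinates and distinct second coordinates. We also view a matching as an $m\times n$ zero-one matrix, or as a bijection $\phi:\Omega\to\Lambda$ between $K$-subsets of $[m]$ and $[n]$. The set of matchings is $\varPi$. Put
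\[
F(X,Y):=\operatorname{trace}AXBY^T,\qquad T(\phi):=\tfrac12F(\phi,\phi)=\sum_{e\subseteq\Omega}A_eB_{\phi(e)}.
\]
Then $T(\phi)$ is $\binom K2$ minus twice the number of adjacency disagreements of $\phi$. The {\it subgraph-subgraph matching problem} and its {\it relaxation} are
\begin{equation}\label{problems}
\max_{X\in\varPi}F(X,X)\qquad\mbox{and}\qquad\max_{X\in\mathcal D}F(X,X).
\end{equation}
Here $\mathcal D$ consists of the nonnegative $m\times n$ matrices with row and column sums at most $1$ and total sum $K$. It is the convex hull of $\varPi$, by a result going back to Mendelsohn and Dulmage; see \cite[Lemma 1]{meng}.

We now introduce a third estimator. For matchings $\phi,\psi$ with the same domain, let $d(\phi,\psi)$ be the number of vertices at which they differ. Given $\gamma>0$, call $\phi$ {\it rigid} if
\[
T(\psi)\le T(\phi)-\gamma K\,d(\phi,\psi)\quad\mbox{for every matching $\psi$ with the same domain as $\phi$.}
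\]
The {\it rigid estimator} maximizes $T$ over the rigid matchings, and returns anything if there are none. The reason for this definition is that a false link which scores well through heterogeneity tends to have a rival that scores almost as well, while a true link does not.

\section{Consistency}\label{sec:cons}

\subsection{The random graph model and the main consistency results}

We use the correlated Bernoulli model of \cite{meng}. A {\it core pair} is a pair $e\subseteq[K]$.
\begin{itemize}
\item Each pair $e\subseteq[n]$ is an edge of $H$ with probability $p_e$. If $e\subseteq[m]$, then it is an edge of $G$ with the same probability.
\item For each core pair $e$, the variables $A_e$ and $B_e$ have correlation $\varrho_e$. There is no other dependence.
\end{itemize}
The true matching is $J:=\{(i,i):i\in[K]\}$. For $q\in(0,\frac12)$ write
\[
\theta:=1-2q,\qquad \nu:=1-\theta^2\in[2q,4q].
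\]
For $0\le\epsilon\le\nu$, let $\CC(q,\epsilon)$ be the class of models in which every $p_e\in[q,1-q]$ and every $\varrho_e\ge\theta^2+\epsilon$. The class shrinks as $\epsilon$ grows.

An estimator sees the two graphs after each has been relabeled, and it may know $m,n,K,q,\epsilon$. It {\it succeeds} if it returns the relabeled $J$. Its {\it worst-case success probability} is the infimum over $\CC(q,\epsilon)$ and over relabelings. In asymptotic statements all parameters are functions of $n$, and ``whp'' means with probability tending to one.

\begin{theorem}\label{thm:order}
{\rm(a)} There is an absolute constant $C_0$ such that, if $\epsilon^2K\ge C_0\,q\log n$, then in every model of $\CC(q,\epsilon)$, with probability at least $1-n^{-2}$, both problems in {\rm(\ref{problems})} have $J$ as their unique solution.

{\rm(b)} If $K<m$, $m\to\infty$ and $\epsilon^2K=o(q\log m)$, then every estimator has worst-case success probability $o(1)$.
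\end{theorem}

By the Borel-Cantelli Lemma, part (a) contains \cite[Theorem 1]{meng}. Since $\epsilon\le4q$, condition (\ref{old}) forces $q=\omega(\sqrt{(\log n)/K})$, whereas part (a) reaches $q$ of order $(\log n)/K$. The two parts match up to order when $K<m$ and $\log m\asymp\log n$. Taking $\epsilon=0$ in (b) shows that no estimator can lower the correlation floor $(1-2q)^2$.

\medskip
\noindent{\bf Assumptions for the sharp thresholds:}
\begin{itemize}
\item Both graphs have noncore vertices; that is, $m':=m-K\ge1$ and $n':=n-K\ge1$.
\item $\nu\theta^4K=\omega(\log n)$.
\end{itemize}
If $q$ is bounded away from $\frac12$, the second assumption says that $qK=\omega(\log n)$, which is weaker than (\ref{old}). No other relation among $m,n,K$ is needed.

For $h_1,h_2,h_3\ge0$, define
\[
\Gamma(h_1,h_2,h_3):=\max\Bigl\{\theta z_1+\theta z_2+\sqrt\nu\,z_3\ :\ z_1^2\le h_1,\ z_2^2\le h_2,\ \sum_{i=1}^3z_i^2\le\sum_{i=1}^3h_i\Bigr\}.
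\]
With $\kappa:=\min\{K,m'\}$, let $\ess:=\max\{\eloc,\eglob\}$, where
\begin{align*}
\eloc&:=\sqrt{\frac{2\nu}{K}}\,\Bigl(\sqrt{(1+\theta^2)\log K}+\Gamma(\log m',\log n',0)\Bigr),\\
\eglob&:=\sqrt{\frac{2\nu}{K-\kappa/2}}\ \Gamma\Bigl(\log\frac{m'}\kappa,\ \log\frac{n'}\kappa,\ \log\kappa\Bigr).
\end{align*}
These correspond to replacing one true link and to replacing $\kappa$ true links. Also let
\[
\eit:=\sqrt{\frac{2(1-\theta^4)}K}\ \max\Bigl\{\sqrt{\log K}+\sqrt{\log m'},\ \sqrt{2\log(m/K)}\Bigr\}.
\]

\begin{theorem}\label{thm:ss}
Let the Assumptions hold, and fix $\delta\in(0,1)$.

{\rm(a)} If $\epsilon\ge(1+\delta)\ess$, then whp, uniformly over $\CC(q,\epsilon)$, both problems in {\rm(\ref{problems})} have $J$ as their unique solution.

{\rm(b)} If $\epsilon\le(1-\delta)\ess$, then there is a model in $\CC(q,\epsilon)$ in which whp $J$ solves neither problem.
\end{theorem}

\begin{theorem}\label{thm:it}
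Let the Assumptions hold, and fix $\delta\in(0,1)$.

{\rm(a)} If $\epsilon\ge(1+\delta)\eit$, then the rigid estimator with $\gamma=\nu\theta^2/100$ has worst-case success probability $1-o(1)$.

{\rm(b)} If $\epsilon\le(1-\delta)\eit$, then every estimator has worst-case success probability $o(1)$.
\end{theorem}

To compare the thresholds, note that $\Gamma$ is monotone and that $\Gamma(h,h,0)=\sqrt{2(1+\theta^2)h}$. Hence $\ess\ge(\frac{1+\sqrt2}2-o(1))\eit$ whenever $m\ge2K$, so minimizing disagreements is then strictly suboptimal. The natural scales are
\[
\tau:=\sqrt{\nu(\log n)/K},\qquad\tau_0:=\sqrt{\nu(\log m)/K}.
\]
Indeed $\ess\asymp\tau$ and $\eit\asymp\tau_0$, because $\Gamma(0,h,0)=\sqrt h$, $Kn'\ge n-1$ and $Km'\ge m-1$. In particular, $\ess/\eit\to\infty$ if $\log m=o(\log n)$. We will use the second assumption in the form
\begin{equation}\label{scales}
\tau_0\le\tau=o(\nu\theta^2),\qquad \theta^{-2}\log n=o(K\tau),\qquad\theta^{-2}\log m=o(K\tau_0).
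\end{equation}

\subsection{Key technical lemmas}

The first lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:main}
Consider the event that $F(P,Q)<F(J,J)$ for all $(P,Q)\in\varPi^2$ other than $(J,J)$. Under the hypotheses of Theorem~\ref{thm:order}(a) it has probability at least $1-n^{-2}$. Under those of Theorem~\ref{thm:ss}(a) it holds whp, uniformly over $\CC(q,\epsilon)$.
\end{lemma}

The next two lemmas, proved in Appendix~\ref{app:B}, produce competitors of $J$. A {\it sign} is a random variable with values $\pm1$. Fix $1\le k\le\kappa$ and $I\subseteq[K]$ with $|I|=K-k$. Let $\Phi$ be the set of matchings made of the links $(i,i)$, $i\in I$, and $k$ {\it new} links whose ends are both outside the core. For $\phi\in\Phi$, let $E(\phi)$ be the set of pairs inside the domain of $\phi$ but not inside $I$. Its size is $M:=k(K-\frac{k+1}2)$.

\begin{lemma}\label{lem:comp}
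Suppose that $\nu K=\omega(\log n)$. For the noncore pairs $e\subseteq[m]$ and $f\subseteq[n]$, let $\alpha_e$ and $\beta_f$ be independent signs with mean $\theta$. Put $H_1=\log(m'/k)$, $H_2=\log(n'/k)$ and $H_3=\log k$. Then whp
\begin{align}
\max_{\phi\in\Phi}\sum_{e\in E(\phi)}(\alpha_e\beta_{\phi(e)}-\theta^2)&\ge\sqrt{2\nu Mk}\ \Gamma(H_1,H_2,H_3)-o(kK\tau),\label{two}\\
\max_{\phi\in\Phi}\sum_{e\in E(\phi)}(\alpha_e-\theta)&\ge\sqrt{2\nu MkH_1}-o(kK\tau).\label{one}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:weak}
Suppose that $\nu K=\omega(\log n)$ and $\epsilon=o(\nu)$. For the core pairs $e$, let $\chi_e$ be independent signs with mean $\theta^2+\epsilon$, and put $L_i:=\sum_{j\in[K]\setminus\{i\}}(\theta^2+\epsilon-\chi_{ij})$. Then whp $\max_iL_i\ge(1-o(1))\sqrt{2(1-\theta^4)K\log K}$.
\end{lemma}

The last lemma is proved in Appendix~\ref{app:C}. For a $K$-set $\Omega\subseteq[m]$, let $J_\Omega$ be the matching $\{(u,u):u\in\Omega\}$.

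\begin{lemma}\label{lem:rigid}
Under the hypotheses of Theorem~\ref{thm:it}(a), the following holds whp, uniformly over $\CC(q,\epsilon)$. The matching $J$ is rigid, and every matching $\phi$ with domain $\Omega\ne[K]$ satisfies
\begin{equation}\label{key}
3T(\phi)-T(J_\Omega)-2T(J)<\gamma K\,d(\phi,J_\Omega).
\end{equation}
\end{lemma}

\subsection{Proofs of the theorems}

\noindent{\bf Proof of Theorems \ref{thm:order}(a) and \ref{thm:ss}(a):}
We argue as in \cite{meng}. Write $X\in\mathcal D$ as a convex combination $\sum_Pc_PP$ of matchings. Then $F(X,X)=\sum_{P,Q}c_Pc_QF(P,Q)$. On the event of Lemma~\ref{lem:main}, this is less than $F(J,J)$ unless $c_J=1$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:ss}(b):}
As the classes are nested, we may take $\epsilon=(1-\delta)\ess=o(\nu)$. Let $p_e=\frac12$ and $\varrho_e=\theta^2+\epsilon$ on core pairs, and let $p_e=1-q$ elsewhere. The noncore entries of $A$ and $B$ are then as in Lemma~\ref{lem:comp}. They are independent of the core products $\chi_e=A_eB_e$, which are as in Lemma~\ref{lem:weak}. For $\phi\in\Phi$,
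\begin{equation}\label{exchange}
T(\phi)-T(J)=\sum_{e\in E(\phi)}(A_eB_{\phi(e)}-\theta^2)+\sum_{e\subseteq[K],\ e\not\subseteq I}(\theta^2+\epsilon-\chi_e)-\epsilon M.
\end{equation}
If $\ess=\eloc$, take $k=1$ and let $I$ omit a vertex maximizing $L_i$. This choice is independent of the noncore entries, so (\ref{two}) and Lemma~\ref{lem:weak} both apply. Otherwise take $k=\kappa$ and any fixed $I$; the second sum is then whp $o(M\tau)$ by Chebyshev's inequality. In either case, whp the maximum of (\ref{exchange}) over $\Phi$ is at least $M(\ess-\epsilon-o(\tau))>0$. Since $\varPi\subseteq\mathcal D$, the matching $J$ solves neither problem. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:it}(a):}
Rigidity and $T$ are unaffected by relabeling, so it suffices to work on the event of Lemma~\ref{lem:rigid}. Being rigid, $J$ beats every other matching with domain $[K]$. If $\phi$ is rigid with domain $\Omega\ne[K]$, then $T(\phi)-T(J_\Omega)\ge\gamma K\,d(\phi,J_\Omega)$. Subtracting this from (\ref{key}) gives $T(\phi)<T(J)$. \qed

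\medskip
The two remaining converses use a mixture of models. Given a $K$-set $S\subseteq[m]$, relabel both graphs by one permutation of $[m]$ that takes $[K]$ to $S$. Put $p_e=\frac12$ and $\varrho_e=\theta^2+\epsilon$ inside $S$, and choose every other $p_e$ from $\{q,1-q\}$ by an independent fair coin. Call the resulting law of the graphs $\p_S$. Under $\p_S$, the products $\chi_e:=A_eB_e$, $e\subseteq[m]$, are independent signs, with mean $\theta^2+\epsilon$ inside $S$ and mean $\theta^2$ elsewhere. The entries of $A$, and the entries $B_f$ with $f\not\subseteq[m]$, are independent fair signs, independent of $\chi$. So $\chi$ is an instance of the hidden community problem, and it carries all the information about $S$. The worst-case success probability of an estimator is at most its success probability under any mixture of the laws $\p_S$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:it}(b):}
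We may take $\epsilon=(1-\delta)\eit$. Let $S$ be uniform, and write $\chi(\Omega):=\sum_{e\subseteq\Omega}\chi_e$. The posterior probability of $\Omega$ is strictly increasing in $\chi(\Omega)$, so the best estimator returns a maximizer of $\chi$. By symmetry, it suffices to show that $[K]$ is whp not a maximizer under $\p_{[K]}$.

If $\Omega$ is the domain of $\phi\in\Phi$, then $\chi(\Omega)-\chi([K])$ is the right side of (\ref{exchange}) with $\chi_e$ in place of $A_eB_{\phi(e)}$. Apply (\ref{one}) to these signs, with $\theta^2$ in place of $\theta$ and $m$ in place of $n$. It shows that whp the first sum reaches
\[
\sqrt{2(1-\theta^4)Mk\log(m'/k)}-o(kK\tau_0).
\]
If the first expression in the definition of $\eit$ is the larger, take $k=1$ and choose $I$ by Lemma~\ref{lem:weak}. Otherwise $m\ge2K$ for large $n$. We then take $k=K$, use $m'\ge m/2$, and bound the second sum by Chebyshev's inequality. In either case, whp some $\Omega$ has $\chi(\Omega)-\chi([K])\ge M(\eit-\epsilon-o(\tau_0))>0$. \qed

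\medskip
\noindent{\bf Proof of Theorem \ref{thm:order}(b):}
By Fano's inequality, if $r$ equally likely laws each have Kullback-Leibler divergence at most $D$ from one reference law, then the correct law is identified with probability at most $(D+\log2)/\log r$. The divergence of a sign with mean $\mu$ from a sign with mean $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$.

If $K\le m/2$, let $S$ be $[K-1]$ together with one uniformly chosen further vertex. With the analogously defined $\p_{[K-1]}$ as reference, $r\ge m/2$ and $D\le K\epsilon^2/\nu=o(\log m)$.

If $K>m/2$ and $\epsilon\le\nu/2$, let $S$ be a uniform $K$-subset of $[K+1]$. With $\p_{[K+1]}$ as reference, $r\ge m/2$ and $D\le2K\epsilon^2/\nu=o(\log m)$.

In the remaining case $\epsilon>q$ and $K>m/2$, so $qK=o(\log K)$. Take all $p_e=q$, all $\varrho_e=1$, and independent uniform relabelings. The number of isolated vertices of the subgraph induced by the core tends to infinity in probability. If the domain of a matching induces a subgraph with $j$ isolated vertices, then permuting these vertices leaves its likelihood unchanged, so its posterior probability is at most $1/j!$. Hence the success probability tends to zero. \qed

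\section{Discussion, future work}\label{sec:disc}

Correct seeds shrink the feasible regions in (\ref{problems}) without removing $J$. Theorems~\ref{thm:order}(a) and~\ref{thm:ss}(a) therefore hold for the seeded problems of \cite{meng} too. How much the seeds lower the thresholds is not determined here.

Our thresholds are sharp for the class $\CC(q,\epsilon)$, and a particular model in the class can be much easier. A criterion for individual models, perhaps through total correlation as suggested in \cite{meng}, remains to be found. We also do not obtain exact constants when $qK=O(\log n)$, or when $q$ is so near $\frac12$ that $\theta^4K=O(\log n)$.

Finally, the results concern exact optimizers. We do not claim that Frank-Wolfe iterations reach the optimum of the relaxation, or that the rigid estimator can be computed efficiently. The gap between $\ess$ and $\eit$ does suggest adding a rigidity test to practical algorithms.

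\begin{thebibliography}{99}\small
\bibitem{bk} E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. {\it Ann. Appl. Probab.} 16, 2006.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. {\it Ann. Probab.} 31:1583--1614, 2003.
\bibitem{book} S. Boucheron, G. Lugosi and P. Massart. {\it Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{fk} U. Feige and J. Kilian. Heuristics for semirandom graph problems. {\it J. Comput. System Sci.} 63, 2001.
\bibitem{total} D. E. Fishkind, L. Meng, A. Sun, C. E. Priebe and V. Lyzinski. Alignment strength and correlation for graphs. {\it Pattern Recognit. Lett.} 125, 2019.
\bibitem{frieze} A. M. Frieze. On the independence number of random graphs. {\it Discrete Math.} 81, 1990.
\bibitem{hwx} B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. {\it IEEE Trans. Inform. Theory} 63, 2017. arXiv:1509.07859.
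\bibitem{hsy} D. Huang, X. Song and P. Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428.
\bibitem{relax} V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe and G. Sapiro. Graph matching: relax at your own risk. arXiv:1405.3133.
\bibitem{ls} V. Lyzinski and D. L. Sussman. Matchability of heterogeneous networks pairs. arXiv:1705.02294.
\bibitem{meng} L. Meng, M. Lou, J. Lin, V. Lyzinski and D. E. Fishkind. On seeded subgraph-to-subgraph matching: the ssSGM algorithm and matchability information theory. arXiv:2306.04016.
\bibitem{rs} M. Z. R\'acz and A. Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. arXiv:2302.05407.
\bibitem{scw} C. H. M. Shiu, H. V. Cheng and L. Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173.
\bibitem{swz} E. Surya, L. Warnke and E. Zhu. Isomorphisms between dense random graphs. arXiv:2305.04850.
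\bibitem{filters} D. L. Sussman, Y. Park, C. E. Priebe and V. Lyzinski. Matched filters for noisy induced subgraph detection. arXiv:1803.02423.
\bibitem{vassaux} L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.
\bibitem{wxy} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.
\end{thebibliography}

\appendix

\section{The proof of Lemma \ref{lem:main}}\label{app:A}

Throughout the appendices, $C$ is an absolute constant whose value may change. All estimates are uniform over the models and matchings in question.

\subsection*{Preliminaries}

Suppose we are given finitely many independent random elements, called {\it blocks}. A {\it local sum} is a sum $Z=\sum_aY_a$ in which each summand depends on at most two blocks and each block enters at most $20$ summands. In our applications, a block consists of all the variables indexed by one pair $e$. We need a Bernstein inequality that loses no factor in the variance.

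\begin{lemma}\label{lem:bern}
Let $Z$ be a local sum with all $|Y_a|\le b$. Then $\Var Z\le C\sum_a\Var Y_a$, and
\begin{gather}
\log\e\exp(\lambda(Z-\e Z))\le\frac{\lambda^2\Var Z}{2(1-Cb\lambda)}\qquad\mbox{for }0\le\lambda<\frac1{Cb},\label{mgf}\\
\p\bigl(Z-\e Z>\sqrt{2h\Var Z}+Cbh\bigr)\le\exp(-h)\qquad\mbox{for }h>0.\label{tail}
\end{gather}
\end{lemma}

\noindent{\bf Proof:}
The first claim holds because each summand is correlated with boundedly many others. For (\ref{mgf}), rescale so that $b=1$ and reveal the blocks in order. The martingale differences $d_j$ of $Z$ satisfy $|d_j|\le40$. Let $V_j$ be the conditional variance of $d_j$ given the earlier blocks, and let $V=\sum_jV_j$, so that $\e V=\Var Z$.

Each $V_j$ is bounded and nonnegative, and it depends only on blocks that share a summand with block $j$. Hence the $V_j$ can be split into boundedly many families of mutually independent variables. H\"older's inequality over these families, with $\exp(x)\le1+x+x^2$ on $[0,1]$, gives
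\[
\log\e\exp(tV)\le t(1+O(t))\,\e V\qquad\mbox{for small }t\ge0.
\]
Put $c(u)=\frac12u^2\exp(40u)$. For $u\ge0$, the conditional expectation of $\exp(ud_j)$ is at most $\exp(c(u)V_j)$, so $\e\exp(u(Z-\e Z)-c(u)V)\le1$. Take $u=\lambda/(1-\lambda)$ with $\lambda>0$ small. H\"older's inequality with exponents $1/(1-\lambda)$ and $1/\lambda$ gives
\[
\log\e\exp(\lambda(Z-\e Z))\le\lambda\log\e\exp\Bigl(\frac{(1-\lambda)c(u)}\lambda V\Bigr)\le\frac{\lambda^2}2(1+O(\lambda))\Var Z.
\]
This proves (\ref{mgf}). The standard Chernoff argument \cite[Section 2.4]{book} then gives (\ref{tail}). \qed

\medskip
Next, $\Gamma$ has a dual form. With $h=h_1+h_2+h_3$,
\begin{equation}\label{dual}
\Gamma(h_1,h_2,h_3)=\min_{t_1,t_2\in[0,\theta]}\Bigl\{(\theta-t_1)\sqrt{h_1}+(\theta-t_2)\sqrt{h_2}+\sqrt{(t_1^2+t_2^2+\nu)h}\Bigr\}.
\end{equation}
The Cauchy-Schwarz inequality gives ``$\le$''. For equality when $h>0$, put $z_i=\min\{\theta r,\sqrt{h_i}\}$ for $i=1,2$ and $z_3=\sqrt\nu\,r$. Choose $r>0$ so that $\sum z_i^2=h$, and take $t_i=z_i/r$. The two objective values then agree. By (\ref{dual}), adding $O(1)$ to the arguments adds $O(1)$ to $\Gamma$.

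We often use the fact that a sign with mean $\mu$ has variance at most $2(1-\mu)$. Let $x_e:=2p_e-1\in[-\theta,\theta]$ and $g_{ef}:=\theta^2-x_ex_f\ge0$. If $A_e$ and $B_f$ are independent, then
\begin{equation}\label{indep}
\e A_eB_f=\theta^2-g_{ef},\qquad\Var(A_eB_f)\le2(\nu+g_{ef}).
\end{equation}
If $e$ is a core pair, then
\begin{equation}\label{core}
\e A_eB_e=x_e^2+(1-x_e^2)\varrho_e\ge\theta^2+\epsilon+(\nu-\epsilon)x_e^2,\qquad\Var(A_eB_e)\le2\nu.
\end{equation}

Now consider $(P,Q)\ne(J,J)$. Let $P_0=P\cap J$ and $P_1=P\setminus J$ be the sets of true and false links of $P$, and define $Q_0,Q_1$ likewise. Put
\[
k=|P_1|,\quad l=|Q_1|,\quad s=k+l\ge1,\quad N=Ks-kl\in[Ks/2,Ks].
\]
A {\it term} is an ordered pair of links $((u,v),(u',v'))$ with $u\ne u'$ and $v\ne v'$. For a term we write $e=\{u,u'\}$ and $f=\{v,v'\}$. Then $F(P,Q)$ is the sum of $A_eB_f$ over the terms in $P\times Q$.

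Let $\GG$ be the set of terms in $(P\times Q)\setminus(P_0\times Q_0)$, and let $\LL$ be the set of terms in $(J\times J)\setminus(P_0\times Q_0)$. A link shares an end with at most two links of a matching, so $|\GG|$ and $|\LL|$ lie in $[N-2s,N]$. Therefore
\begin{equation}\label{delta}
\Delta:=F(P,Q)-F(J,J)=\sum_\GG(A_eB_f-\theta^2)-\sum_\LL(A_eB_e-\theta^2)+O(s).
\end{equation}
At most $s$ terms of $\GG$ have the form $((i,j),(j,i))$ with $i,j\in[K]$. Let $\GG'$ consist of the other terms of $\GG$. For these, $A_e$ and $B_f$ are independent.

At most $(s+1)(Kmn)^s\le n^{4s}$ pairs $(P,Q)$ have a given $s$. Suppose a local sum $Z=\sum_aY_a$ with $b=O(1)$ is attached to each pair. By (\ref{tail}) with $h=7s\log n$, with probability at least $1-n^{-2}$ all of these sums satisfy
\begin{equation}\label{union}
Z\le\e Z+C\Bigl(s\log n\sum_a\Var Y_a\Bigr)^{1/2}+Cs\log n.
\end{equation}

\subsection*{Proof of the first assertion of Lemma \ref{lem:main}}

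Replace $\GG$ by $\GG'$ in (\ref{delta}), at a cost of $O(s)$, and put $g=\sum_{\GG'}g_{ef}$. By (\ref{indep}), (\ref{core}) and (\ref{union}), with probability at least $1-n^{-2}$ all pairs satisfy
\begin{align*}
\Delta&\le-g-\epsilon N+C\sqrt{s(\nu N+g)\log n}+Cs\log n\\
&\le s\bigl(-\epsilon K/2+C\sqrt{\nu K\log n}+C\log n\bigr).
\end{align*}
Since $\epsilon\le\nu\le4q$, the hypothesis gives $\sqrt{\nu K\log n}\le2\epsilon K/\sqrt{C_0}$ and $\log n\le4\epsilon K/C_0$. So $\Delta<0$ if $C_0$ is large enough. \qed

\subsection*{Comparison with a homogeneous model}

We enlarge the probability space, independently for each pair, as follows.
\begin{itemize}
\item For a noncore pair, write $A_e=\sigma_e\alpha_e$ (if $e\subseteq[m]$) and $B_e=\sigma_e'\beta_e$. These signs are independent, $\alpha_e$ and $\beta_e$ have mean $\theta$, and $\sigma_e$ and $\sigma'_e$ have mean $x_e/\theta$.
\item For a core pair, let $\alpha_e$ and $\beta_e$ be fresh independent signs with mean $\theta$. Using (\ref{core}), let $\chi_e\le A_eB_e$ be a sign with mean $\theta^2+\epsilon$.
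\end{itemize}
Thus all the $\alpha_e$ and $\beta_f$ are independent with mean $\theta$. Define
\[
U:=\sum_\GG(\alpha_e\beta_f-\theta^2),\qquad L:=\sum_\LL(\theta^2+\epsilon-\chi_e),
\]
and let $w$ be the number of terms of $\GG'$ for which $e$ or $f$ is a core pair.

\begin{lemma}\label{lem:compare}
Let the Assumptions hold, and let $\epsilon\le\nu/2$. Then whp all $(P,Q)\ne(J,J)$ satisfy $U+L\le CsK\tau$ and
\[
\Delta\le U+L-\epsilon N-\tfrac1{32}\nu\theta^2w+o(sK\tau).
\]
\end{lemma}

\noindent{\bf Proof:}
The summands of $U+L$ are centered, with variances at most $2\nu$. So the first bound follows from (\ref{union}) and (\ref{scales}). By (\ref{delta}), we have $\Delta=U+L-\epsilon N+R+O(s)$, where
\[
R:=\sum_{\GG'}(A_eB_f-\alpha_e\beta_f)-\sum_\LL(A_eB_e-\chi_e).
\]
For a core pair put $y_e=\e(A_eB_e-\chi_e)$, so that $y_e\ge\nu x_e^2/2$ by (\ref{core}). Then $\e R=-D$, where $D=\sum_{\GG'}g_{ef}+\sum_\LL y_e$.

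Take a term $((u,v),(u',v'))$ of $\GG'$ for which $e$ is a core pair. Then $((u,u),(u',u'))$ belongs to $\LL$, and we charge the former term to the latter. Treating $|x_e|\le\theta/2$ and $|x_e|>\theta/2$ separately gives
\[
g_{ef}+\tfrac12y_e\ge\theta^2-\theta|x_e|+\tfrac14\nu x_e^2\ge\tfrac1{16}\nu\theta^2.
\]
If only $f$ is a core pair, we charge $((v,v),(v',v'))$ in the same way. Each term of $\LL$ is charged at most twice, so $D\ge\nu\theta^2w/16$.

We next bound the variances of the summands of $R$. If neither $e$ nor $f$ is a core pair, the summand is $(\sigma_e\sigma'_f-1)\alpha_e\beta_f$, whose second moment is $2g_{ef}/\theta^2$. Each of the other $w$ summands from $\GG'$ has variance at most $8\nu+4g_{ef}$. A summand from $\LL$ has second moment $2y_e$. So the variances add up to at most $CD/\theta^2$, and (\ref{union}) gives $R\le-D/2+C\theta^{-2}s\log n$. Now apply (\ref{scales}). \qed

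\subsection*{Proof of the second assertion of Lemma \ref{lem:main}}

We may take $\epsilon=(1+\delta)\ess\asymp\tau$, so that Lemma~\ref{lem:compare} applies. Fix $\eta>0$, small in terms of $\delta$. Put $\xi_e=\alpha_e-\theta$ and $\zeta_f=\beta_f-\theta$, so that
\[
\alpha_e\beta_f-\theta^2=\theta\xi_e+\theta\zeta_f+\xi_e\zeta_f.
\]
The variables $\xi_e$, $\zeta_f$ and $\xi_e\zeta_f$ are centered and pairwise orthogonal. Their variances are $\nu_1:=\nu$, $\nu_2:=\nu$ and $\nu_3:=\nu^2$. When $Z_1,Z_2,Z_3$ are sums of variables of these three kinds, we write
\begin{equation}\label{split}
\theta Z_1+\theta Z_2+Z_3=(\theta-t_1)Z_1+(\theta-t_2)Z_2+Z_*,\qquad Z_*:=t_1Z_1+t_2Z_2+Z_3,
\end{equation}
where $t_1,t_2$ attain the relevant minimum in (\ref{dual}).

\medskip
\noindent{\bf Case 1: $\max\{k,l\}\le2\eta K$.}
For a link $(u,v)$, let $U_{uv}=\sum_{j\in[K]\setminus\{u,v\}}(\alpha_{uj}\beta_{vj}-\theta^2)$, and let $L_i$ be as in Lemma~\ref{lem:weak}. We apply (\ref{tail}) to several families of sums, taking $h$ to be $\sqrt{\log n}$ plus the logarithm of the size of the family. This shows that whp
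\begin{align*}
L_i&\le\sqrt{2(1-\theta^4)K\log K}+o(K\tau)&&\mbox{for all }i\in[K],\\
U_{uv}&\le CK\tau&&\mbox{for all links }(u,v),\\
U_{uv}&\le\sqrt{2\nu K}\,\Gamma(\log m',\log n',0)+o(K\tau)&&\mbox{for all }u,v>K.
\end{align*}
The last line uses (\ref{split}) and (\ref{dual}). There are $m'$ choices of $Z_1$, $n'$ choices of $Z_2$ and $m'n'$ choices of $Z_*$, with variances $K\nu$, $K\nu$ and $K\nu(t_1^2+t_2^2+\nu)$.

The terms of $\GG$ lie in $P_1\times Q_0$, $P_0\times Q_1$ and $P_1\times Q_1$. Enlarge $Q_0$ and $P_0$ to $J$ in the first two products, and treat $\LL$ likewise. This gives
\[
U+L=\sum_{(u,v)\in P_1}U_{uv}+\sum_{(u,v)\in Q_1}U_{uv}+\sum_{(i,i)\in J\setminus P}L_i+\sum_{(i,i)\in J\setminus Q}L_i+Z,
\]
where $Z$ is a centered local sum with at most $4kl\le8\eta Ks$ summands, each of variance at most $2\nu$. By (\ref{union}), whp $Z\le(C\sqrt\eta+o(1))sK\tau$ for all pairs in this case.

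A false link with an end in the core forms at least $K-2\eta K-2\ge K/2$ terms with the true links of the other matching. All of these are counted by $w$, and different false links give different terms. By (\ref{scales}), the resulting penalty $K\nu\theta^2/64$ in Lemma~\ref{lem:compare} exceeds that link's $U_{uv}$. Since $N\ge(1-2\eta)Ks$, we conclude that
\[
\Delta\le sK\bigl(\eloc-(1-2\eta)\epsilon+C\sqrt\eta\,\tau+o(\tau)\bigr)<0.
\]

\medskip
\noindent{\bf Case 2: $2\eta K<\max\{k,l\}\le\kappa+\eta K$.}
Here $s\asymp K$ and $\kappa>\eta K$. The sum $L$ is determined by $(P_0,Q_0)$, which has at most $4^K$ values. So (\ref{tail}) shows that whp $L\le C(\sqrt{\nu K^3}+K)=o(K^2\tau)$ for all pairs.

Write $U=\theta Z_1+\theta Z_2+Z_3+O(s)$ as follows. We let $Z_3=\sum_\GG\xi_e\zeta_f$. We let $Z_1$ be the sum of $\xi_{uu'}$ over all elements of $(P\times Q)\setminus(P_0\times Q_0)$ with $u\ne u'$, and we define $Z_2$ symmetrically.

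A summand may occur twice in $Z_i$, which raises the variance. This happens only where $P$ and $Q$ overlap, and overlapping pairs are fewer. To balance the two effects, write $Z_i=Z_i^\cup+Z_i^\cap$, where $Z_i^\cup$ has one copy of every summand and $Z_i^\cap$ has the second copies. Then
\begin{equation}\label{variances}
\Var Z_i^\cup+\Var Z_i^\cap\le N\nu_i.
\end{equation}

Let $\Omega_P,\Omega_Q$ be the domains of $P,Q$, and let $\Lambda_P,\Lambda_Q$ be their ranges. Let $r_1$ and $r_2$ be the numbers of noncore vertices in $\Omega_P\cap\Omega_Q$ and in $\Lambda_P\cap\Lambda_Q$, and let $r_3=|P_1\cap Q_1|$. Fix $P_0,Q_0,r_1,r_2,r_3$, which can be done in $\exp(O(K))$ ways. Put $h_1=\log(m/K)$, $h_2=\log(n/K)$ and $h_3=\log K$. We count with the bounds
\[
\sum_{j\le r}\binom mj\le\exp(rh_1+K),\qquad\binom{4K^2}r\le\exp(rh_3+4K).
\]
\begin{itemize}
\item The sum $Z_1^\cap$ is determined by $\Omega_P\cap\Omega_Q$, so it has at most $\exp(r_1h_1+O(K))$ possible forms. The sum $Z_1^\cup$ is determined by $\Omega_P$ and $\Omega_Q$. Their union has at most $s-r_1$ noncore vertices, and a given union arises from at most $3^{2K}$ pairs of sets. So $Z_1^\cup$ has at most $\exp((s-r_1)h_1+O(K))$ forms. The same holds for $Z_2$, with $r_2$ and $h_2$.
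\item A product $\xi_e\zeta_f$ occurs twice exactly when both links of its term lie in $P\cap Q$. Given $\Omega_P\cap\Omega_Q$ and $\Lambda_P\cap\Lambda_Q$, there are at most $\exp(r_3h_3+O(K))$ choices of $P_1\cap Q_1$, and hence of $Z_3^\cap$. Given all four vertex sets, there are at most $\exp((s-r_3)h_3+O(K))$ choices of $(P_1,Q_1)$, and hence of $Z_3^\cup$.
\end{itemize}
Thus $Z_*^\cap:=t_1Z_1^\cap+t_2Z_2^\cap+Z_3^\cap$ has at most $\exp(\sum r_ih_i+O(K))$ forms, and the analogous $Z_*^\cup$ has at most $\exp(\sum(s-r_i)h_i+O(K))$ forms.

Apply (\ref{tail}) to the two parts of each of $Z_1,Z_2,Z_*$, and add the bounds using $\sqrt{vh}+\sqrt{v'h'}\le\sqrt{(v+v')(h+h')}$. The $r_i$ cancel. By (\ref{variances}) and orthogonality, whp all pairs in this case satisfy
\begin{align*}
Z_i&\le\sqrt{2\nu Nsh_i}+o(K^2\tau)\qquad(i=1,2),\\
Z_*&\le\sqrt{2\nu Ns(t_1^2+t_2^2+\nu)(h_1+h_2+h_3)}+o(K^2\tau).
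\end{align*}
By (\ref{split}) and (\ref{dual}), $U\le\sqrt{2\nu Ns}\,\Gamma(h_1,h_2,h_3)+o(K^2\tau)$.

We have $m/K\le2m'/\kappa$, $n/K\le2n'/\kappa$ and $K\le\kappa/\eta$. So each $h_i$ exceeds the corresponding argument in $\eglob$ by at most a constant. Moreover,
\[
N/s\ge K-\tfrac12\max\{k,l\}\ge(1-\eta)(K-\kappa/2).
\]
Lemma~\ref{lem:compare} now gives $\Delta\le N\bigl((1-\eta)^{-1/2}\eglob-\epsilon+o(\tau)\bigr)<0$.

\medskip
\noindent{\bf Case 3: $\max\{k,l\}>\kappa+\eta K$.}
By symmetry, say $k>\kappa+\eta K$. Then $\kappa=m'<(1-\eta)K$. At least $k-m'>\eta K$ links of $P_1$, and at least $K-m'>\eta K$ links of $Q$, have their first coordinate in the core. Hence $w\ge\eta^2K^2-3s$. By Lemma~\ref{lem:compare} and (\ref{scales}), $\Delta\le CK^2\tau-\nu\theta^2w/32<0$. \qed

\section{Proofs of Lemmas \ref{lem:comp} and \ref{lem:weak}}\label{app:B}

We use the following result from \cite{blm}. Let $Y$ be a function of independent variables, and let $Y^{(j)}$ be its value after the $j$th variable is independently resampled. Let $V_+$ be the conditional expectation of $\sum_j(Y-Y^{(j)})_+^2$ given the original variables. If $V_+\le v$ always, then
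\begin{equation}\label{es}
\p(Y>\e Y+t)\le\exp(-t^2/(4v))\quad\mbox{for }t>0,\qquad\mbox{and}\qquad\Var Y\le v.
\end{equation}
The second bound is the Efron-Stein inequality.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:comp}:}
Note that $M\asymp kK$ and $\log n=o(K\tau)$. For (\ref{two}), let $z\ge0$ attain $\Gamma(H_1,H_2,H_3)$. For (\ref{one}), let $z=(\sqrt{H_1},0,0)$. In both cases $\sum z_i^2\le2\log n$.

Put $a=(\nu K/\log n)^{1/4}\to\infty$. If $z_3>a\sqrt{\nu\log n}$, then $\sqrt\nu\,z_3\le2\sqrt{\log n}/a$. In that event we reset $z_3$ to $0$, which keeps $z$ feasible and lowers its objective value by $o(\sqrt{\log n})$. With $\nu_1=\nu_2=\nu$ and $\nu_3=\nu^2$, we now have
\[
\lambda_i:=z_i\sqrt{\frac{2k}{\nu_iM}}=o(1)\qquad(i=1,2,3).
\]

\noindent{\it A change of measure.}
For $\phi\in\Phi$ and $e\in E(\phi)$, put $X_1=\alpha_e-\theta$, $X_2=\beta_{\phi(e)}-\theta$ and $X_3=X_1X_2$. For a set $S$ of $r$ new links of $\phi$, let $Z_i(S)$ be the sum of $X_i$ over those $e\in E(\phi)$ that lie in the union of $I$ and the domain of $S$. The number of such pairs is
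\[
M_r:=r(K-k)+\binom r2\le\frac rkM.
\]
We write $Z_i(\phi)$ when $S$ consists of all $k$ new links.

The variable $y=\sum\lambda_iX_i$ is centered and uniformly $o(1)$, and $\e y^2=\sum\lambda_i^2\nu_i=O((\log n)/K)$. Hence $\Psi:=\log\e\exp(y)=(\frac12+o(1))\sum\lambda_i^2\nu_i$. Consider the probability measure with density
\[
\ell_\phi:=\exp\Bigl(\sum_i\lambda_iZ_i(\phi)-M\Psi\Bigr).
\]
Under it, the pairs $(\alpha_e,\beta_{\phi(e)})$, $e\in E(\phi)$, remain independent. Expanding $\exp(y)$ shows that $X_i$ now has mean $\lambda_i\nu_i+O((\log n)/K)$ and variance at most $2\nu_i$, and that $\alpha_e=-1$ has probability $(1+o(1))q$.

Call $\phi$ {\it typical} if $\alpha_e=-1$ for at most $2qM$ pairs $e\in E(\phi)$ and, for all $i$ and all $2^k$ sets $S$,
\begin{equation}\label{typical}
\bigl|Z_i(S)-\lambda_i\nu_iM_{|S|}\bigr|\le C\bigl(\sqrt{\nu_iMk}\,(\log n)^{1/4}+k\log n\bigr).
\end{equation}
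Under the new measure, $\phi$ is typical whp. This follows from Chebyshev's inequality, since $qM\to\infty$, and from (\ref{tail}) with $h=k\sqrt{\log n}$. The right side of (\ref{typical}) is $o(kK\tau)$, and its product with $\lambda_i$ is $o(k\log n)$.

Let $W_\phi=\ell_\phi$ if $\phi$ is typical, and $W_\phi=0$ otherwise. Let $W$ be the average of $W_\phi$ over $\Phi$. Under the original measure, $\e W=1-o(1)$.

\medskip
\noindent{\it The second moment.}
Take $\phi,\psi\in\Phi$. Among the new links of $\phi$, let $S_1$ be those whose first coordinate is used by $\psi$, let $S_2$ be those whose second coordinate is used by $\psi$, and let $S_3$ be those that belong to $\psi$. Put $r_i=|S_i|$, so that $r_3\le\min\{r_1,r_2\}$.

The summands common to $Z_i(\phi)$ and $Z_i(\psi)$ are those of $Z_i(S_i)$, together with at most $k$ more when $i=3$. The extra ones come from pairs of vertices whose images under $\phi$ are interchanged by $\psi$. So
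\[
\sum_i\lambda_i(Z_i(\phi)+Z_i(\psi))=Z+\sum_i\lambda_iZ_i(S_i)+O(k),
\]
where $Z$ has one copy of every summand. This $Z$ is a centered local sum with $b=o(1)$ and with variance at most $\sum\lambda_i^2\nu_i(2M-M_{r_i})$. Bounding $Z_i(S_i)$ by (\ref{typical}) and $\e\exp(Z)$ by (\ref{mgf}), we get
\begin{align*}
\log\e W_\phi W_\psi&\le\sum_i\lambda_i^2\nu_i\Bigl(\frac{2M-M_{r_i}}2+M_{r_i}-M\Bigr)+o(k\log n)\\
&\le\sum_ir_iz_i^2+o(k\log n).
\end{align*}
A uniform $\psi\in\Phi$ is obtained by choosing its domain, its range, and then a bijection between the new vertices. So the fraction of $\psi$ with given $r_1,r_2,r_3$ is at most
\[
\binom k{r_1}\Bigl(\frac k{m'}\Bigr)^{r_1}\binom k{r_2}\Bigl(\frac k{n'}\Bigr)^{r_2}\frac1{r_3!}\le\exp\Bigl(-\sum_ir_iH_i+O(k)\Bigr).
\]
The feasibility of $z$ gives $\sum r_i(z_i^2-H_i)\le r_3\sum(z_i^2-H_i)\le0$. Hence $\e W^2\le\exp(o(k\log n))$. By the Cauchy-Schwarz inequality, a typical $\phi$ exists with probability at least $\exp(-o(k\log n))$. By (\ref{typical}), such a $\phi$ has
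\[
Z_i(\phi)\ge z_i\sqrt{2\nu_iMk}-o(kK\tau)\qquad(i=1,2,3).
\]
The sums in (\ref{two}) and (\ref{one}) are $\theta Z_1(\phi)+\theta Z_2(\phi)+Z_3(\phi)$ and $Z_1(\phi)$. So a typical $\phi$ achieves the required value.

\medskip
\noindent{\it Raising the probability.}
Let $n_1$, $n_2$ and $n_{12}$ count the $e\in E(\phi)$ with $\alpha_e=-1$, with $\beta_{\phi(e)}=-1$, and with both. The sum in (\ref{two}) equals $\nu M-2n_1-2n_2+4n_{12}$. Put
\[
Y:=\max_{\phi\in\Phi}\bigl(\nu M-2n_1-2n_2+4\min\{n_{12},\lceil2qM\rceil\}\bigr).
\]
Then $Y$ is at most the left side of (\ref{two}), and the truncation does not affect a typical $\phi$.

To bound $V_+$, fix a maximizing $\phi$. Only its $2M$ signs can lower $Y$, each by at most $2$. A sign equal to $1$ changes with probability $q$ when it is resampled. Changing a sign equal to $-1$ can lower $Y$ only if its pair is counted by $n_{12}$ and $n_{12}\le\lceil2qM\rceil$. Hence $V_+\le8qM+8\lceil2qM\rceil=O(\nu M)$.

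We showed that $Y$ reaches the required value with probability at least $\exp(-o(k\log n))$. By the first bound in (\ref{es}), $\e Y$ falls short of that value by at most $o(\sqrt{\nu Mk\log n})=o(kK\tau)$. By the second bound, whp $Y\ge\e Y-o(kK\tau)$. This proves (\ref{two}). For (\ref{one}), let $Y$ be its left side, for which $V_+\le4qM$, and argue in the same way. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:weak}:}
This is the usual maximum degree estimate. Fix $S\subseteq[K]$ of size $\lceil K/\log K\rceil$. For $i\in S$, let $L_i'$ be the part of $L_i$ with $j\notin S$. The $L_i'$ are independent. Each is twice a centered binomial variable and has variance $(1-o(1))(1-\theta^4)K=\omega(\log K)$.

A binomial variable with standard deviation $\sigma$ exceeds its mean by $t\sigma$ with probability $\exp(-(\frac12+o(1))t^2)$, provided that $t\to\infty$ and $t=o(\sigma)$; this is the classical moderate deviation estimate. For fixed $c\in(0,1)$, each $L_i'$ therefore exceeds $c\sqrt{2(1-\theta^4)K\log K}$ with probability $K^{-c^2+o(1)}$. So whp the largest one does. For the maximizing $i$, the remainder $L_i-L_i'$ is conditionally centered with variance at most $2\nu K$, and it is negligible by Chebyshev's inequality. \qed

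\section{Proof of Lemma \ref{lem:rigid}}\label{app:C}

We may take $\epsilon=(1+\delta)\eit\asymp\tau_0$. We keep the signs $\chi_e\le A_eB_e$ of Appendix~\ref{app:A} on the core pairs. A noncore pair $e\subseteq[m]$ has $\e A_eB_e=x_e^2\le\theta^2$, so we can add to its block a sign $\chi_e\ge A_eB_e$ with mean $\theta^2$. Write $\chi(\Omega)=\sum_{e\subseteq\Omega}\chi_e$.

\medskip
\noindent{\it The true matching is rigid.}
Let $\psi$ have domain $[K]$, and let $d=d(\psi,J)\ge1$. Apply Lemma~\ref{lem:compare} with $P=Q=\psi$, so that $s=2d$. Every $e$ that occurs is a core pair, so $w\ge N-3s\ge(K-6)d$. By (\ref{scales}), whp all such $\psi$ satisfy
\[
2\bigl(T(\psi)-T(J)\bigr)\le CdK\tau-\tfrac1{32}\nu\theta^2(K-6)d\le-2\gamma Kd.
\]

\noindent{\it The hidden community estimate.}
We need a version, with a margin, of the recovery bound of \cite{hwx}. We claim that for some $c=c(\delta)>0$, whp every $K$-set $\Omega\subseteq[m]$ with $k:=|\Omega\setminus[K]|\ge1$ satisfies
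\begin{equation}\label{margin}
\chi(\Omega)-\chi([K])\le-c\,kK\tau_0.
\end{equation}
With $M=k(K-\frac{k+1}2)$, the left side is $U'+L'-\epsilon M$, where
\[
U'=\sum_{e\subseteq\Omega,\ e\not\subseteq[K]}(\chi_e-\theta^2),\qquad L'=\sum_{e\subseteq[K],\ e\not\subseteq\Omega}(\theta^2+\epsilon-\chi_e).
\]
Each sum has $M$ independent centered summands, with variances at most $1-\theta^4$. Fix a small $\eta>0$.

Suppose first that $k\le\eta K$. Then $U'+L'$ is the sum of $k$ of the $m'$ row sums $\sum_{j\in[K]}(\chi_{uj}-\theta^2)$ with $u>K$, of $k$ of the $K$ variables $L_i$, and of a centered local sum with at most $2k^2$ summands. Apply (\ref{tail}) to these with $h=\log m'+\sqrt{\log m}$, $h=\log K+\sqrt{\log m}$ and $h=3k\log m$, respectively. There are at most $m^{2k}$ sets $\Omega$ for each $k$, so whp they all satisfy
\[
U'+L'\le kK\bigl(\eit+C\sqrt\eta\,\tau_0+o(\tau_0)\bigr).
\]
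Since $M\ge(1-\eta)kK$, this gives (\ref{margin}) when $\eta$ is small enough.

Suppose next that $k>\eta K$. The sum $L'$ has at most $2^K$ forms, and $U'$ has at most $\exp(k\log(m/K)+O(K))$ forms. By (\ref{tail}), and since $k/M\le2/(K-1)$, whp all such $\Omega$ satisfy
\[
U'+L'\le\sqrt{2(1-\theta^4)Mk\log(m/K)}+o(K^2\tau_0)\le M(\eit+o(\tau_0)).
\]
This completes the proof of (\ref{margin}).

\medskip
\noindent{\it Proof of (\ref{key}).}
Let $\phi$ have domain $\Omega$, with $k\ge1$ as above, and let $d=d(\phi,J_\Omega)$. Let $\mathcal S$ be the set of pairs $e\subseteq\Omega$ with $\phi(e)\ne e$, so that $|\mathcal S|\le Kd$. The left side of (\ref{key}) equals
\[
2\Bigl(\sum_{e\subseteq\Omega,\ e\notin\mathcal S}A_eB_e-\sum_{e\subseteq[K]}A_eB_e\Bigr)+\sum_{e\in\mathcal S}\bigl(3A_eB_{\phi(e)}-A_eB_e\bigr).
\]
After cancellation in the first bracket, noncore pairs appear only with a plus sign and core pairs only with a minus sign. So replacing $A_eB_e$ by $\chi_e$ there cannot decrease the bracket. Therefore
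\begin{equation}\label{reduce}
3T(\phi)-T(J_\Omega)-2T(J)\le2\bigl(\chi(\Omega)-\chi([K])\bigr)+R_\phi,
\end{equation}
where $R_\phi:=\sum_{e\in\mathcal S}(3A_eB_{\phi(e)}-A_eB_e-2\chi_e)$ is a local sum.

Let $e\in\mathcal S$ and $f=\phi(e)$. The variables $A_e$ and $B_f$ are independent, $\e A_eB_e\ge x_e^2$, and $\e\chi_e\ge\theta^2$. So the summand indexed by $e$ has mean at most
\[
3x_ex_f-x_e^2-2\theta^2=-g_{ef}-(x_e-x_f)^2-(\theta^2-x_f^2)\le-g_{ef}.
\]
Also $1-x_e^2\le\nu+2\theta(\theta-|x_e|)\le\nu+2g_{ef}$. Together with (\ref{indep}), this shows that the summand has variance at most $C(\nu+g_{ef})$.

At most $m^{2k}n^{2d}$ matchings have given $k$ and $d$. Apply (\ref{tail}) with $h=3k\log m+3d\log n$. The total failure probability is at most $\sum_{k\ge1,\,d\ge0}m^{-k}n^{-d}=o(1)$. So, writing $g=\sum_{e\in\mathcal S}g_{e\phi(e)}$, whp every $\phi$ satisfies
\[
R_\phi\le-g+C\sqrt{h(\nu Kd+g)}+Ch\le\tfrac12\gamma Kd+C\theta^{-2}h.
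\]
The last step uses the arithmetic-geometric mean inequality and $\nu/\gamma=100\theta^{-2}$. By (\ref{scales}), $\theta^{-2}h=o(kK\tau_0+\gamma Kd)$. Inserting this and (\ref{margin}) into (\ref{reduce}) bounds the left side of (\ref{key}) by $\gamma Kd-c\,kK\tau_0$ for large $n$, which is less than $\gamma Kd$. \qed

\end{document}
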